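\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb R}

\title{\Large Two Periods Identify Inattention and Active Choice in Program Takeup, without Recertification or Full Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Ahn (2025) separate inattention from active choice in social assistance takeup. They identify utility coefficients from four periods, using fully attentive participants and a recertification that costs as much as enrollment. We show that two periods suffice in their model and that one does not. We then remove recertification and let participants be attentive with an unknown probability. Two periods still identify the slopes of both stages, apart from an exponential special case. Under rank, heterogeneity and completeness conditions on the true model alone, they also identify the hassle cost, the attention of participants, both shock distributions and the joint distribution of stage-specific random effects. With normal, logistic or generic shocks, arbitrarily small open sets of covariates are enough. Attention probabilities and policy counterfactuals are therefore identified without parametric distributions.
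\end{abstract}

\section{Introduction}

Can a short record of enrollment decisions tell us whether eligible households overlook a program or turn it down? \citet{WA}, henceforth WA, study this question in a dynamic panel model with two latent stages. A household first pays attention or fails to, and then decides whether to participate. Each stage has a linear utility, a shock with unknown distribution, and a persistent random effect. No covariate is excluded from either stage by assumption.

The main theoretical result of WA (Propositions 3.1--3.3 and Theorems C.1--C.3) identifies the choice slopes $\beta$, the hassle cost $\alpha$ and the attention slopes $\gamma$. Their construction uses four periods. It also requires that participants be fully attentive, and that they sometimes recertify at the same cost as a new enrollment.

That result does not cover the shock distributions $G,H$ or the distribution $F$ of the random effect. It therefore does not determine how many households are inattentive, or what a reminder would achieve, and WA compute these quantities under normality. The institutional assumptions also matter. In their application to the WIC nutrition program, lowering the assumed attention rate at recertification from 100\% to 96\% moves the estimated hassle cost from \$67.16 to \$5.98.

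We strengthen their result in three steps.
\begin{itemize}
\item[] \emph{Panel length.} In the model of WA, two periods identify $(\alpha,\beta,\gamma)$ with no further distributional condition (Proposition~\ref{prop:bench}). One period never does.
\item[] \emph{Institutional assumptions.} Suppose that no recertification is observed and that participants are attentive with an unknown probability. Two periods still identify $\beta$. They identify $\gamma$ whenever $G$ is not exponential over the whole range of attention utilities (Theorem~\ref{thm:slopes}). This holds automatically if the random effect of WA enters the attention stage.
\item[] \emph{Distributions and levels.} In the same setting, two periods identify the entire model, including $G$, $H$ and $F$ (Theorem~\ref{thm:main}, our main result). If recertification is observed, its cost, the cost of enrollment and the attention rate at recertification are separately identified.
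\end{itemize}
The last step uses three conditions. The two slope vectors must differ, each random effect must have full support, and the shock distributions must be complete. These conditions concern only the model that generated the data, and competing models may violate all three. Proposition~\ref{prop:limits} shows that none can simply be deleted.

The argument shifts attention from continuation to entry. Two periods reveal the average product of a household's entry probabilities at any two covariate values. This product is unchanged when the two attention utilities are exchanged, and we show that only the true $\gamma$ has this symmetry. A deconvolution argument that works on a bounded window then recovers the distributions.

Section~\ref{sec:bench} treats the model of WA. Section~\ref{sec:full} presents the full model and the main results. Section~\ref{sec:policy} turns to counterfactuals, and Section~\ref{sec:conclusion} concludes. The appendix contains the proofs not given in the text.

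\subsection{Related literature}

We draw on three literatures. The first studies attention and choice. \citet{AA} exploit asymmetric demand responses across goods, while \citet{Heiss} and \citet{AS} use excluded shifters. Observing only the product of two binary decisions is the partial observability problem of \citet{Poirier}. WA is the closest paper. The model, the use of continuation to identify $\beta$, and the compensating-variation argument for $\alpha$ are theirs. They also observe that their proofs allow a separate random effect in each stage.

The second studies binary panels. Comparing probabilities across reordered histories goes back to \citet{Manski} and \citet{HK}, who allow fixed effects in one-stage models. \citet{KS} and \citet{HuShum} identify dynamic models with latent types and more general transitions, using longer panels than ours.

The third studies repeated measurements, beginning with \citet{Kotlarski}. Appendix~\ref{app:lit} relates our two main lemmas to this work and credits the tools they use.

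\section{Benchmark model}\label{sec:bench}

\subsection{Model setup}

Household $i$ becomes eligible in period 1. Its takeup is $D_{it}\in\{0,1\}$, with $D_{i0}=0$. The covariates are $W_{it}=(X_{it},N_{it},Z_{it})$. The row vector $X_{it}\in\R^K$ is continuous and includes the benefit amount $B_{it}$. The row vector $N_{it}\in\R^L$, $L\ge0$, may be discrete or constant over time. The indicator $Z_{it}$ marks recertification. Write
\[
a_{it}=X_{it}\gamma+N_{it}\eta^a,\qquad c_{it}=X_{it}\beta+N_{it}\eta^c .
\]
Intercepts are absorbed into a random effect $Q_i=(Q_i^a,Q_i^c)$. With $S_{it}=\max\{1-D_{it-1},Z_{it}\}$, the \emph{benchmark model} is
\begin{equation}\label{eq:bench}
P(D_{it}=1\mid D_{i,0:t-1},W_{i,1:T},Q_i=q)
=G(a_{it}+q^a)^{1-D_{it-1}}H(c_{it}+S_{it}\alpha+q^c).
\end{equation}
The first factor is the attention probability and the second is the choice probability. We maintain the following assumption throughout and drop the subscript $i$.

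\begin{assumption}\label{as:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $Q\sim F$ is independent of $W_{1:T}$, and $\supp F\subset\R^2$ is connected.
\item $G$ and $H$ are continuous, strictly increasing CDFs on $\R$.
\item $\gamma^B=\beta^B=1$ and $G(0)=H(0)=1/2$.
\end{enumerate}
\end{assumption}

The model of WA (their Assumption 3.1 and Lemma 3.1) is the case $Q=(\gamma^0+\sigma_1Q^*,\beta^0+\sigma_2Q^*)$, with $Q^*$ a scalar of full support and $G,H$ differentiable. There $\supp F$ is a line or a point. In (c), the normalization of the slopes is theirs, and the medians only fix the location of $Q$.

A \emph{structure} is a list of all coefficients and distributions. Two structures are \emph{equivalent} if they give the same $P(D_{1:T}=d\mid W_{1:T}=w)$ for all $d$ and all $w$ in the support. These probabilities are continuous in $w$, so almost sure equality is enough. A feature of the true structure is \emph{identified} if every equivalent structure in the model shares it. Since $D_0=0$, the value of $Z_1$ is irrelevant and we ignore it.

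\subsection{Identification}

Let $T=2$ and write $\pi_{d_1d_2}(w)$ for the probability of the sequence $(d_1,d_2)$ given $w=(w_1,w_2)$. By \eqref{eq:bench},
\[
\pi_{11}(w)=\int G(a_1+q^a)H(c_1+\alpha+q^c)H(c_2+z_2\alpha+q^c)\,dF(q).
\]
For fixed $w_1$, this is strictly increasing in $c_2+z_2\alpha$. As in WA, we obtain
\begin{equation}\label{eq:signc}
\sgn\{\pi_{11}(w_1,w_2)-\pi_{11}(w_1,w_2')\}=\sgn\{c_2-c_2'+(z_2-z_2')\alpha\}.
\end{equation}
Now take $z_2=1$, and let $w^R$ be the history that exchanges $(x_1,n_1)$ with $(x_2,n_2)$ and keeps $z_2=1$. The product of the two choice probabilities is the same under $w$ and $w^R$, so
\[
\pi_{11}(w)-\pi_{11}(w^R)=\int\bigl[G(a_1+q^a)-G(a_2+q^a)\bigr]\prod_{t=1}^2H(c_t+\alpha+q^c)\,dF(q).
\]
Hence
\begin{equation}\label{eq:signa}
\sgn\{\pi_{11}(w)-\pi_{11}(w^R)\}=\sgn(a_1-a_2).
\end{equation}
A vector $\gamma$ with $\gamma^B=1$ is determined by the signs of $h\gamma$ for all small row vectors $h$, and likewise for $\beta$. This proves the following.

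\begin{proposition}\label{prop:bench}
Consider the benchmark model with $T=2$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that, for some $n$ and some nonempty open $O\subset\R^K$, the support contains all histories with $x_1,x_2\in O$, $n_1=n_2=n$ and $z_2=1$. Then \eqref{eq:signc} identifies $\beta$ and \eqref{eq:signa} identifies $\gamma$.
\item Suppose that the support contains two histories that differ only in having $(B_2,Z_2)=(b,0)$ and $(B_2,Z_2)=(b-\alpha,1)$. Then \eqref{eq:signc} identifies $\alpha$.
\end{enumerate}
\end{proposition}

The condition in (a) holds when the base history of the four-period construction in WA is interior to the support of the continuous covariates. The condition in (b) is the period-2 version of the one in their Proposition 3.2. WA match the likelihoods of two different takeup sequences. We hold the takeup sequence fixed and reorder the covariates, which saves two periods.

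\section{Full model}\label{sec:full}

The full model has an enrollment cost $\alpha_E$ and a separate recertification cost $\alpha_R$. A participant is attentive with unknown probability $\kappa_z\in(0,1]$ when $Z_t=z$. Given the takeup history, $W_{1:T}$ and $Q=q$, the probability that $D_t=1$ is
\begin{align}
e(x_t,n_t,q)&=G(a_t+q^a)H(c_t+\alpha_E+q^c)&&\text{if }D_{t-1}=0,\label{eq:entry}\\
k(w_t,q)&=\kappa_{z_t}H(c_t+z_t\alpha_R+q^c)&&\text{if }D_{t-1}=1.\label{eq:cont}
\end{align}
A structure is any $\theta=(\gamma,\beta,\eta^a,\eta^c,\alpha_E,\alpha_R,\kappa_0,\kappa_1,G,H,F)$ satisfying Assumption~\ref{as:basic}. The benchmark sets $\alpha_E=\alpha_R$ and $\kappa_0=\kappa_1=1$. The sensitivity analysis of WA fixes $\kappa_1$ at values between $0.96$ and $1$. What remains of their full-attention assumption is that a participant's attention depends on $Z_t$ alone.

\subsection{Support and completeness}

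\begin{assumption}\label{as:support}
There are affinely independent $n^0,\dots,n^L\in\R^L$ and nonempty open convex sets $O_0,\dots,O_L\subset\R^K$ such that, for each $j$, the support contains all histories with $x_1,x_2\in O_j$, $n_1=n_2=n^j$ and $z_2=0$.
\end{assumption}

No household needs to recertify, and $N_t$ need not change over time. Let
\[
I_j=\{(x\gamma,x\beta):x\in O_j\}.
\]
If $\gamma\ne\beta$, the normalization makes the two vectors linearly independent. Then $I_j$ is open and convex in $\R^2$.

Call a bounded continuous function $\Psi$ on $\R^d$ \emph{complete on} $A\subset\R^d$ if zero is the only finite signed measure $\rho$ with $\int\Psi(y+q)\,d\rho(q)=0$ for all $y\in A$. Translating $\rho$ shows that this property is unaffected by translating $\Psi$.

\begin{assumption}\label{as:true}
The true structure satisfies the following.
\begin{enumerate}[label=(\alph*)]
\item $\gamma\neq\beta$.
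\item $Q^a$ and $Q^c$ each have support $\R$.
\item For each $j$ there are open intervals $U_j,V_j$ and $\varepsilon>0$ such that $G$ is complete on $U_j$, $H$ is complete on $V_j$, and $I_j$ contains the $\varepsilon$-neighborhood of $U_j\times V_j$.
\end{enumerate}
\end{assumption}

Part (a) requires two continuous covariates, both of which may enter both stages. In the model of WA, part (b) says $\sigma_1\sigma_2\ne0$. The next lemma gives sufficient conditions for (c).

\begin{lemma}\label{lem:complete}
Let $G$ and $H$ be continuous CDFs.
\begin{enumerate}[label=(\alph*)]
\item If the characteristic function of $G$ is nonzero on a dense set, then $G$ is complete on $\R$.
\item If, in addition, $G$ has a density with a bounded holomorphic extension to a strip $|\operatorname{Im}z|<s$, then $G$ is complete on every nonempty open interval. This covers the normal, logistic and Student distributions and finite normal mixtures.
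\item Give the continuous probability densities vanishing at infinity the norm $\|\cdot\|_1+\|\cdot\|_\infty$. Those whose CDF is strictly increasing and complete on every nonempty open interval contain a dense $G_\delta$ set.
\item If $G$ is complete on $U$ and $H$ on $V$, then $G(u)H(v)$ is complete on $U\times V$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:complete}. For the distributions in (b) and (c), the sets $O_j$ may be arbitrarily small.

\subsection{Identification}\label{sec:id}

Throughout this subsection, $T=2$ and Assumption~\ref{as:support} holds. We let $\tilde\theta$ be any structure equivalent to the true $\theta$, and require of it only Assumption~\ref{as:basic}.

First-period takeup gives $\pi_1(x,n)=\int e(x,n,q)\,dF(q)$. The probability of entering in period 2 is
\[
\pi_{01}(w)=\int[1-e(x_1,n_1,q)]\,e(x_2,n_2,q)\,dF(q).
\]
Subtracting this from $\pi_1(x_2,n_2)$ shows that the data determine the \emph{entry kernel}
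\begin{equation}\label{eq:kernel}
M_j(x,x')=\int e(x,n^j,q)\,e(x',n^j,q)\,dF(q),\qquad x,x'\in O_j .
\end{equation}
No household can enter in two consecutive periods, but $M_j$ tells us how often two independent entry opportunities would both succeed.

\subsubsection{Identification of $\beta$}

By \eqref{eq:cont},
\begin{equation}\label{eq:p11}
\pi_{11}(w)=\kappa_{z_2}\int e(x_1,n_1,q)H(c_2+z_2\alpha_R+q^c)\,dF(q).
\end{equation}
As $x_2$ varies in $O_0$ with everything else fixed, this is a strictly increasing function of $x_2\beta$. The same is true under $\tilde\theta$. So $h\beta$ and $h\tilde\beta$ have the same sign for all small $h$, and $\tilde\beta=\beta$.

\subsubsection{Identification of $\gamma$}

Equation \eqref{eq:signa} is no longer available. We first reduce the problem to one unknown. If $h\beta=0$, then $\pi_1(x+h,n^0)-\pi_1(x,n^0)$ has the sign of $h\gamma$ and also that of $h\tilde\gamma$. These two linear forms therefore have the same sign on the hyperplane $h\beta=0$. If $\gamma=\beta$, both vanish there, and $\tilde\gamma=\beta=\gamma$. Otherwise their restrictions to the hyperplane are positive multiples of each other, so
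\begin{equation}\label{eq:pr}
\tilde\gamma=p(\gamma+r\beta)\qquad\text{for some }p>0,\ r\in\R .
\end{equation}
If $r=0$, the normalization gives $p=1$. Suppose then that $\gamma\neq\beta$ and $r\ne0$.

Write $M_0$ as a function $M(u,v;u',v')$ of $(u,v)=(x\gamma,x\beta)$ and $(u',v')=(x'\gamma,x'\beta)$. Fix a bounded open rectangle $U\times V\subset I_0$. By \eqref{eq:entry} and \eqref{eq:kernel}, $M$ is unchanged if we exchange the two attention indices and hold $v,v'$ fixed. Under $\theta$ this exchanges $u$ with $u'$. Under $\tilde\theta$ it exchanges $u+rv$ with $u'+rv'$. Apply the second symmetry and then the first. With $\zeta=r(v'-v)$, we get
\begin{equation}\label{eq:shear}
M(u,v;u',v')=M(u'+\zeta,v;u-\zeta,v')=M(u-\zeta,v;u'+\zeta,v')
\end{equation}
whenever $v,v'\in V$ and $u,u',u-\zeta,u'+\zeta\in U$.

Fix $v\in V$ and $u,u',u-s,u'+s\in U$. For large integers $m$, the point $v_m=v+s/(mr)$ lies in $V$. Applying \eqref{eq:shear} $m$ times with $v'=v_m$ gives $M(u,v;u',v_m)=M(u-s,v;u'+s,v_m)$. Let $m\to\infty$. By continuity, $M(u,v;u',v)$ depends on $(u,u')\in U^2$ only through $u+u'$. On the other hand,
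\[
M(u,v;u',v)=\int G(u+y)G(u'+y)\,d\mu(y),
\]
where $\mu$ is the image of $H(v+n^0\eta^c+\alpha_E+q^c)^2\,dF(q)$ under $q\mapsto n^0\eta^a+q^a$. Since $H>0$, the support of $\mu$ is the support $S$ of $n^0\eta^a+Q^a$. This is an interval, possibly a point, because $\supp F$ is connected. The following lemma shows that $G$ must then be exponential.

\begin{lemma}\label{lem:exp}
Let $G$ be bounded, continuous and strictly positive on $\R$, and let $U$ be a nonempty bounded open interval. Let $\mu$ be a nonzero finite measure whose support $S$ is an interval. If $\int G(u+y)G(u'+y)\,d\mu(y)$ depends on $(u,u')\in U^2$ only through $u+u'$, then $\log G$ is affine on $U+S$.
\end{lemma}

The proof is in Appendix~\ref{app:exp}. As the rectangle varies, the open intervals $U+S$ cover the interval of attention utilities
\[
\mathcal A=\{x\gamma:x\in O_0\}+S .
\]
So $r\neq0$ forces $\log G$ to be locally affine, hence affine, on $\mathcal A$. This is impossible if $\mathcal A$ is unbounded above, since $G$ is bounded and strictly increasing. We have proved the following.

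\begin{theorem}\label{thm:slopes}
Consider the full model with $T=2$, under Assumptions~\ref{as:basic} and~\ref{as:support}. Then $\beta$ is identified. If $\log G$ is not affine on $\mathcal A$, and in particular if $Q^a$ is unbounded above, then $\gamma$ is identified.
\end{theorem}

Theorem~\ref{thm:slopes} uses neither completeness nor smoothness. With the random effect of WA and $\sigma_1\neq0$, it applies to every $G$, $H$ and $F$ that they allow.

\subsubsection{Identification of $G$ and $H$}

From here on we also impose Assumption~\ref{as:true}. By Theorem~\ref{thm:slopes}, $\tilde\beta=\beta$ and $\tilde\gamma=\gamma$. The entry kernel now has the form of a joint CDF of two noisy measurements of $-Q$, but we see it only on $I_j\times I_j$. This window is enough.

\begin{lemma}\label{lem:local}
Let $\Psi,\tilde\Psi$ be bounded, continuous and strictly positive on $\R^d$. Let $F,\tilde F$ be probability measures on $\R^d$, with $\supp\tilde F$ connected. Suppose that $\Psi$ is complete on $A$, that $I$ contains the $\varepsilon$-neighborhood of $A$ for some $\varepsilon>0$, and that
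\[
\int\Psi(y+q)\Psi(y'+q)\,dF(q)=\int\tilde\Psi(y+q)\tilde\Psi(y'+q)\,d\tilde F(q)\qquad\text{for all }y,y'\in I.
\]
Then there is a unique $\delta\in\R^d$ such that $Q\sim F$ implies $Q-\delta\sim\tilde F$. Moreover, $\tilde\Psi(y-\delta)=\Psi(y)$ for all $y\in I+\supp F$.
\end{lemma}

The proof is in Appendix~\ref{app:local}. Apply the lemma to $M_j$, with $I=I_j$,
\[
\Psi_j(u,v)=G(u+n^j\eta^a)H(v+n^j\eta^c+\alpha_E),
\]
and the corresponding $\tilde\Psi_j$. Lemma~\ref{lem:complete}(d) shows that $\Psi_j$ is complete on $U_j\times V_j$. The shift $\delta=(\delta^a,\delta^c)$ is determined by $F$ and $\tilde F$, so it does not depend on $j$. On $\Omega_j=I_j+\supp F$ we obtain
\begin{equation}\label{eq:ratio}
\frac{\tilde G(u+n^j\tilde\eta^a-\delta^a)}{G(u+n^j\eta^a)}
=\frac{H(v+n^j\eta^c+\alpha_E)}{\tilde H(v+n^j\tilde\eta^c+\tilde\alpha_E-\delta^c)} .
\end{equation}
The left side depends only on $u$ and the right side only on $v$. Their common value is thus constant on each open rectangle in $\Omega_j$. Since $\Omega_j$ is open and connected, it is constant on $\Omega_j$.

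Each coordinate projection of $\supp F$ is an interval that is dense in $\R$, by Assumption~\ref{as:true}(b). Both projections of $\Omega_j$ therefore equal $\R$. Letting $u\to\infty$ in \eqref{eq:ratio} shows that the constant is one. Hence, for all $u,v\in\R$ and all $j$,
\begin{equation}\label{eq:margins}
\begin{aligned}
\tilde G(u+n^j\tilde\eta^a-\delta^a)&=G(u+n^j\eta^a),\\
\tilde H(v+n^j\tilde\eta^c+\tilde\alpha_E-\delta^c)&=H(v+n^j\eta^c+\alpha_E).
\end{aligned}
\end{equation}
All four CDFs have unique median zero. Thus $n^j(\tilde\eta^a-\eta^a)=\delta^a$ and $n^j(\tilde\eta^c-\eta^c)=\delta^c+\alpha_E-\tilde\alpha_E$ for every $j$. Affine independence of the $n^j$ now gives
\begin{equation}\label{eq:step}
\tilde\eta^a=\eta^a,\quad\tilde\eta^c=\eta^c,\quad\tilde G=G,\quad\tilde H=H,\quad\delta=(0,\tilde\alpha_E-\alpha_E).
\end{equation}

\subsubsection{Identification of $F$, hassle costs and the attention of participants}\label{sec:last}

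Entry alone cannot separate $\alpha_E$ from the location of $Q^c$, so we return to continuation. Fix $w_2=(x_2,n_2,z)$ such that the history $((x_1,n^0),w_2)$ is in the support for every $x_1\in O_0$. Equating \eqref{eq:p11} under the two structures and using $Q-\delta\sim\tilde F$ gives
\[
\int\Psi_0(y+q)\bigl[\kappa_zH(c_2+z\alpha_R+q^c)-\tilde\kappa_zH(c_2+z\tilde\alpha_R+q^c-\delta^c)\bigr]dF(q)=0,\qquad y\in I_0 .
\]
By completeness, the bracket vanishes $F$-almost everywhere. By continuity and Assumption~\ref{as:true}(b), it vanishes for every $q^c\in\R$. Letting $q^c\to\infty$ gives $\tilde\kappa_z=\kappa_z$. Strict monotonicity of $H$ then gives $z(\tilde\alpha_R-\alpha_R)=\delta^c$.

Assumption~\ref{as:support} supplies such a $w_2$ with $z=0$. Hence $\tilde\kappa_0=\kappa_0$ and $\delta^c=0$, and \eqref{eq:step} gives $\tilde\alpha_E=\alpha_E$ and $\tilde F=F$. If there is also such a $w_2$ with $z=1$, then $\tilde\kappa_1=\kappa_1$ and $\tilde\alpha_R=\alpha_R$. This proves our main result.

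\begin{theorem}\label{thm:main}
Consider the full model with $T=2$. Let Assumption~\ref{as:support} hold, and let the true structure satisfy Assumption~\ref{as:true}. Then, among all structures satisfying Assumption~\ref{as:basic}:
\begin{enumerate}[label=(\alph*)]
\item $(\gamma,\beta,\eta^a,\eta^c,\alpha_E,\kappa_0,G,H,F)$ is identified from histories without recertification.
\item If, for a single value $w_2$ with $z_2=1$, the support contains $((x_1,n^0),w_2)$ for all $x_1\in O_0$, then $\alpha_R$ and $\kappa_1$ are identified as well.
\end{enumerate}
\end{theorem}

Part (b) addresses the sensitivity reported by WA. Inattention at recertification lowers the continuation probability of every household in the same proportion. A hassle cost has almost no effect on households that value the program highly. Varying first-period covariates changes the mix of households that enter, and so distinguishes the two. Part (a) implies that the benchmark hassle cost $\alpha$ is identified even in a program that never asks for recertification.

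When the random effects have full support in the plane, the two shocks need not be independent. The proof of the following extension is in Appendix~\ref{app:corr}.

\begin{proposition}\label{prop:corr}
Replace \eqref{eq:entry} by $e=\Lambda(a_t+q^a,c_t+\alpha_E+q^c)$, where $\Lambda$ is an unknown continuous bivariate CDF, strictly increasing in each argument, with margins $G$ and $H$. Let Assumptions~\ref{as:basic} and~\ref{as:support} hold. Suppose that the true structure has $\gamma\ne\beta$ and $\supp F=\R^2$, and that each $I_j$ contains an $\varepsilon$-neighborhood of a set on which $\Lambda$ is complete. Then both conclusions of Theorem~\ref{thm:main} hold in this larger model, and $\Lambda$ is identified.
\end{proposition}

\subsection{Limits of identification}

The next result shows that the panel length is minimal and that each of the three conditions in Assumption~\ref{as:true} has a role. The constructions are in Appendix~\ref{app:limits}.

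\begin{proposition}\label{prop:limits}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $T=1$, then $\alpha_E$ is never identified, and neither $\beta$ nor $\gamma$ is identified when $\gamma\neq\beta$. This is true even within the benchmark model.
\item There is a structure with $\gamma=\beta$ and with normal shocks and random effects at which $\alpha_E$ and $G$ are not identified, for any $T$ and any covariate support.
\item If the covariates and $Q$ are bounded, then $\kappa_0$, $\kappa_1$ and the attention probability of nonparticipants are not identified, for any $T$.
\item For each $T$ there is a structure satisfying Assumption~\ref{as:true}(a) and (b) at which $F$ is not identified, for any covariate support.
\item There are a structure with $\log G$ affine on $\mathcal A$ and a covariate support satisfying Assumption~\ref{as:support} at which $\gamma$ is not identified, for any $T$.
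\end{enumerate}
\end{proposition}

\section{Policy counterfactuals}\label{sec:policy}

Under the conditions of both parts of Theorem~\ref{thm:main}, every function of $\theta$ is identified. One example is the share of newly eligible households that pay attention, $\int G(a_1+q^a)\,dF(q)$. Another is takeup at any horizon along any covariate path, observed or not. It equals $\int p_t(q)\,dF(q)$, where $p_0=0$ and
\[
p_t(q)=p_{t-1}(q)\,k(w_t,q)+[1-p_{t-1}(q)]\,e(x_t,n_t,q).
\]

WA compare two policies. An attention-boosting message puts a floor on the attention probability after an exit. A choice-nudging message raises the choice probability of participants by a given amount. Both are known transformations of the transition probabilities, so their takeup effects are identified.

If $H$ has a finite mean, the expected surplus of an attentive household with choice utility $y$ and participation threshold $y'$ is $\int_{-\infty}^{y'}(y-s)\,dH(s)$. This is also identified. Given program costs, so is the marginal value of public funds, in the version of WA that includes the intercept. Their net-of-intercept version depends in addition on how the location of $Q^c$ is normalized.

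\section{Conclusion}\label{sec:conclusion}

Two periods are necessary and sufficient to identify the coefficients of the attention-choice model of WA. Under Assumption~\ref{as:true}, they identify the whole structure in a larger model. Full attention and equal hassle costs then become overidentifying restrictions.

These are population results. We retain linear utilities and the independence of random effects from covariates, and we do not propose an estimator. Recovering distributions from a small window is an inverse problem, and precise estimation may require large samples or further restrictions; see \citet{Escanciano} on irregular identification of heterogeneity.

\appendix

\section{Comparison with other technical literature}\label{app:lit}

\subsection{Repeated measurements}
\citet{Kotlarski} and \citet{EW} start from the entire joint distribution of two measurements. With binary outcomes, obtaining that distribution takes covariates of large support. \citet{FN} use deconvolution to recover both latent distributions in a static binary panel. \citet{GG} handle limited covariate variation in random coefficient models by restricting the class of admissible distributions, and they also extend Kotlarski's lemma. Lemma~\ref{lem:local} uses only a window of the joint CDF and restricts the competing latent distribution only through connectedness of its support. In exchange, it requires the two measurement errors to have the same distribution.

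\subsection{Operator methods}
Completeness is standard in latent variable models \citep{HS}, and Lemma~\ref{lem:complete}(c) is in the spirit of \citet{Andrews}. \citet{VS} study finite mixtures that are determined among competitors on which the identifying conditions are not imposed. The proofs of Lemmas~\ref{lem:exp} and~\ref{lem:local} both evaluate a double convolution in two orders. This device resembles the cross-relation method of blind channel identification \citep{Xu}. We apply it to small pieces of the heterogeneity distribution and join the pieces by connectedness.

\section{Mathematical appendix for the full model}

We write $\hat\rho(t)=\int e^{it\cdot q}\,d\rho(q)$, and $B(q,\varepsilon)$ for an open ball.

\subsection{Proof of Lemma~\ref{lem:complete}}\label{app:complete}

\begin{proof}
Let $f(u)=\int G(u+q)\,d\rho(q)$. In (a) and (b) we prove the stronger claim that $\rho=0$ whenever $f$ is constant on the interval in question.

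(a) The function $f$ is the distribution function of the convolution of $dG$ with the reflection of $\rho$. If $f$ is constant, this convolution is zero, so $\widehat{dG}(t)\hat\rho(-t)=0$ for all $t$. The continuous function $\hat\rho$ vanishes on a dense set, and hence $\rho=0$.

(b) If $g$ is the density, then $f'(u)=\int g(u+q)\,d\rho(q)$ extends holomorphically to the strip. If $f'$ vanishes on an interval, it vanishes on $\R$, and (a) applies. The listed densities are bounded and holomorphic on a narrow strip. The normal, logistic and Student characteristic functions have no real zeros. That of a finite normal mixture is entire, so its zeros are isolated.

(c) Take a countable dense set $\{f_l\}$ in $C_0(\R)$. Fix $l$, an integer $m\ge1$ and an open interval $U$ with rational endpoints. Consider the densities that give $U$ positive mass and for which some finite linear combination of the functions $G(u+\cdot)-G(u'+\cdot)$, $u,u'\in U$, is at uniform distance less than $1/m$ from $f_l$. This set is open, because $\|G_1-G_2\|_\infty\le\|g_1-g_2\|_1$.

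By the Hahn--Banach and Riesz theorems, these differences span a dense subspace of $C_0(\R)$ exactly when the stronger claim holds on $U$. Thus every density in the intersection of our countably many open sets has the required properties. By the proof of (b), the intersection contains all finite normal mixtures. These are dense: convolve a density with a narrow normal density, and then discretize the mixing measure.

(d) Suppose that $\int G(u+q^a)H(v+q^c)\,d\rho(q)=0$ on $U\times V$. Fix $v\in V$. Completeness of $G$ gives $\int_{E\times\R}H(v+q^c)\,d\rho(q)=0$ for every Borel $E$. Now fix $E$ and vary $v$. Completeness of $H$ gives $\rho(E\times E')=0$ for every Borel $E'$, so $\rho=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:exp}}\label{app:exp}

We use the theorem of \citet{Bernstein} and \citet{Widder}. It states that if $U$ is an open interval, $f$ is continuous on $U+U$, and the kernel $f(u+u')$ is positive semidefinite on $U$, then $f(s)=\int_\R e^{s\lambda}\,d\nu(\lambda)$ on $U+U$ for some nonnegative measure $\nu$. We also use uniqueness of Laplace transforms: a signed measure is zero if its two-sided Laplace transform converges absolutely and vanishes on an open interval.

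\begin{proof}
\emph{Step 1: an isometry.} After translating $G$, assume $U=(-2\varepsilon,2\varepsilon)$. The kernel in the lemma is a continuous Gram kernel, so
\[
\int G(u+y)G(u'+y)\,d\mu(y)=\int e^{u\lambda}e^{u'\lambda}\,d\nu(\lambda),\qquad u,u'\in U.
\]
Taking $u=u'=0$ shows that $\nu$ is finite and nonzero. The functions $e^{u\lambda}$, $u\in U$, lie in $L^2(\nu)$, and they span a dense subspace by uniqueness of Laplace transforms. Hence there is a linear isometry $J:L^2(\nu)\to L^2(\mu)$ of real Hilbert spaces that maps $e^{u\lambda}$ to $G(u+\cdot)$.

\emph{Step 2: its adjoint.} For a bounded Borel set $E$ with $\mu(E)>0$, put
\[
\phi_E=J^*1_E,\qquad\ell_E(\lambda)=\int_Ee^{y\lambda}\,d\mu(y)>0 .
\]
Then $\int_EG(u+y)\,d\mu(y)=\int e^{u\lambda}\phi_E\,d\nu$ for $u\in U$. Let $y_0\in S$, let $E,E'\subset B(y_0,\varepsilon)$ have positive measure, and let $|u|<\varepsilon$. Replace $u$ by $u+y'-y_0\in U$ and integrate over $y'\in E'$:
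\[
\int_{E'}\int_EG(u-y_0+y+y')\,d\mu(y)\,d\mu(y')=\int e^{(u-y_0)\lambda}\,\ell_{E'}\phi_E\,d\nu .
\]
Fubini's theorem applies because $e^{(|u|+\varepsilon)|\lambda|}$ and $\phi_E$ lie in $L^2(\nu)$. The left side is symmetric in $E$ and $E'$. By uniqueness of Laplace transforms, $\ell_{E'}\phi_E=\ell_E\phi_{E'}$ $\nu$-almost everywhere.

So, up to $\nu$-null sets, $\omega_{y_0}=\phi_E/\ell_E$ does not depend on $E\subset B(y_0,\varepsilon)$. If $y_0,y_1\in S$ and $|y_0-y_1|<\varepsilon$, the intersection of their balls is a neighborhood of $y_0$. It has positive $\mu$-measure, so $\omega_{y_0}=\omega_{y_1}$. Since $S$ is connected, all the $\omega_{y_0}$ equal one function $\omega$.

\emph{Step 3: $\nu$ is a point mass.} Let $\Delta$ be a bounded Borel set with $\nu(\Delta)>0$. The function $\omega=\phi_E/\ell_E$ is $\nu$-integrable on $\Delta$, because $\ell_E$ is bounded away from zero there. Put $\psi_\Delta=1_\Delta(1_{\{\omega\ge0\}}-1_{\{\omega<0\}})$. For every $E$ contained in one of the balls of Step 2,
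\[
\int_EJ\psi_\Delta\,d\mu=\int\psi_\Delta\,\omega\,\ell_E\,d\nu=\int_E\int_\Delta|\omega(\lambda)|e^{y\lambda}\,d\nu(\lambda)\,d\mu(y).
\]
Countably many of these balls cover $S$, so
\[
J\psi_\Delta(y)=\int_\Delta|\omega(\lambda)|e^{y\lambda}\,d\nu(\lambda)\qquad\text{for $\mu$-almost every }y.
\]
The right side is either identically zero or everywhere positive. It is not zero, because $J$ is an isometry and $\psi_\Delta\ne0$.

If $\nu$ were not a point mass, we could choose two disjoint such sets $\Delta,\Delta'$. Then $\psi_\Delta$ and $\psi_{\Delta'}$ would be orthogonal, while their images would be strictly positive and hence not orthogonal. This contradicts isometry.

\emph{Step 4: conclusion.} Let $\nu$ be concentrated at $\lambda_0$. Then $e^{u\lambda}=e^{u\lambda_0}\cdot1$ in $L^2(\nu)$. Applying $J$ gives $G(u+y)=e^{u\lambda_0}G(y)$ for $\mu$-almost every $y$. By continuity this holds for all $y\in S$ and $u\in U$. Thus $\log G(s)-\lambda_0s$ is locally constant, hence constant, on the interval $U+S$.
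\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

\begin{proof}
\emph{Step 1: an isometry.} By completeness, the functions $\Psi(y+\cdot)$, $y\in I$, span a dense subspace of $L^2(F)$. Equality of the Gram kernels therefore gives a linear isometry $J:L^2(F)\to L^2(\tilde F)$ with $J\Psi(y+\cdot)=\tilde\Psi(y+\cdot)$ for $y\in I$. Extend $J$ complex-linearly.

For a Borel set $E$, define finite signed measures by $d\tau_E=1_E\,d\tilde F$ and $d\rho_E=(J^*1_E)\,dF$. Then
\begin{equation}\label{eq:adj}
\int f\,d\rho_E=\int Jf\,d\tau_E\qquad\text{for all }f\in L^2(F).
\end{equation}

\emph{Step 2: a convolution identity.} Fix $q_0\in\supp\tilde F$ and Borel sets $E,E'\subset B(q_0,\varepsilon)$. If $y\in A$ and $q'\in E'$, then $y-q_0+q'\in I$. Apply \eqref{eq:adj} to $\Psi(y-q_0+q'+\cdot)$ and integrate in $q'$ against $\tau_{E'}$:
\[
\int\Psi(y-q_0+q)\,d(\rho_E*\tau_{E'})(q)=\int\tilde\Psi(y-q_0+q)\,d(\tau_E*\tau_{E'})(q),\qquad y\in A .
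\]
The right side is symmetric in $E$ and $E'$. Completeness gives $\rho_E*\tau_{E'}=\rho_{E'}*\tau_E$, that is,
\begin{equation}\label{eq:cross}
\hat\rho_E(t)\hat\tau_{E'}(t)=\hat\rho_{E'}(t)\hat\tau_E(t),\qquad t\in\R^d .
\end{equation}

\emph{Step 3: $J$ multiplies each character by a constant.} Fix $t$ and let $\chi_t(q)=e^{it\cdot q}$. If $E'$ is a small enough ball around $q_0$, then $\hat\tau_{E'}(t)\ne0$, because $\tilde F(E')>0$ and $\chi_t$ is nearly constant on $E'$. Put $m_{q_0}(t)=\hat\rho_{E'}(t)/\hat\tau_{E'}(t)$. By \eqref{eq:adj} and \eqref{eq:cross},
\[
\int_EJ\chi_t\,d\tilde F=m_{q_0}(t)\int_E\chi_t\,d\tilde F\qquad\text{for all Borel }E\subset B(q_0,\varepsilon).
\]
So $J\chi_t=m_{q_0}(t)\chi_t$ $\tilde F$-almost everywhere on $B(q_0,\varepsilon)$. Two such balls with centers less than $\varepsilon$ apart overlap in a set of positive measure. Hence $q_0\mapsto m_{q_0}(t)$ is locally constant on the connected set $\supp\tilde F$, and has a single value $m(t)$. We conclude that $J\chi_t=m(t)\chi_t$ in $L^2(\tilde F)$. The function $m(t)=\langle J\chi_t,\chi_t\rangle$ is continuous.

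\emph{Step 4: $J$ is a translation.} Since $J$ preserves the inner product of $\chi_{t+h}$ and $\chi_t$,
\begin{equation}\label{eq:cf}
\hat F(h)=m(t+h)\overline{m(t)}\,\hat{\tilde F}(h),\qquad t,h\in\R^d .
\end{equation}
Taking $h=0$ gives $|m|=1$. For $h$ near zero, $\hat{\tilde F}(h)\ne0$, so $m(t+h)/m(t)=m(h)/m(0)$ for all $t$. Writing an arbitrary $h$ as a sum of small vectors extends this identity to all $h$. Thus $m/m(0)$ is a continuous character of $\R^d$, and $m(t)=m(0)e^{it\cdot\delta}$ for some $\delta$.

Equation \eqref{eq:cf} becomes $\hat F(h)=e^{ih\cdot\delta}\hat{\tilde F}(h)$. This says that $Q-\delta\sim\tilde F$, and considering small $h$ shows that $\delta$ is unique. The map $f\mapsto m(0)f(\cdot+\delta)$ is then an isometry from $L^2(F)$ to $L^2(\tilde F)$. It agrees with $J$ on the characters, whose span is dense, so it equals $J$.

Hence, for each $y\in I$, we have $\tilde\Psi(y+q-\delta)=m(0)\Psi(y+q)$ for $F$-almost every $q$. By continuity this holds on all of $\supp F$. Both functions are positive and $|m(0)|=1$, so $m(0)=1$.
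\end{proof}

\subsection{Proof of Proposition~\ref{prop:corr}}\label{app:corr}

\begin{proof}
The derivations of \eqref{eq:kernel}, of $\tilde\beta=\beta$ and of \eqref{eq:pr} use only that $e$ is positive and strictly increasing in each index. They remain valid. Put $\Gamma(u,v)=(p(u+rv),v)$ and $d_j=(n^j\eta^a,n^j\eta^c+\alpha_E)$, and define $\tilde d_j$ likewise.

Apply Lemma~\ref{lem:local} to $\Psi_j(y)=\Lambda(y+d_j)$ and $\tilde\Psi_j(y)=\tilde\Lambda(\Gamma y+\tilde d_j)$. The competing random effect is $\Gamma^{-1}\tilde Q$, with $\tilde Q\sim\tilde F$, and it has connected support. Since $\supp F=\R^2$, there is a $\delta$, common to all $j$, such that
\[
\tilde\Lambda\bigl(\Gamma(y-\delta)+\tilde d_j\bigr)=\Lambda(y+d_j)\qquad\text{for all }y=(u,v)\in\R^2 .
\]
Let $v\to\infty$ with $u$ fixed. The right side tends to $G(u+n^j\eta^a)\in(0,1)$. The left side tends to $1$ if $r>0$ and to $0$ if $r<0$. So $r=0$, $p=1$, and $\Gamma$ is the identity.

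Taking margins now gives \eqref{eq:margins}, and hence \eqref{eq:step}. In particular $\tilde d_j-\delta=d_j$, so $\tilde\Lambda=\Lambda$. The argument of Section~\ref{sec:last} applies unchanged.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:limits}}\label{app:limits}

\begin{proof}
If a constructed CDF does not have median zero, we translate it together with the corresponding random effect. This changes no probability. Parameters not mentioned are left unchanged, and $\Phi$ denotes the standard normal CDF.

(a) One period reveals only $\int e\,dF$. This is unchanged if we add a constant to $\alpha_E$ and $\alpha_R$ and subtract it from $Q^c$. It is also unchanged if we exchange $(\gamma,\eta^a,G)$ with $(\beta,\eta^c,H)$ and replace $Q$ by $(Q^c+\alpha_E,Q^a-\alpha_E)$. Both operations preserve the benchmark restrictions.

(b) Take $L=0$, $\gamma=\beta$, $G=H=\Phi$ and $Q^a=Q^c\sim N(0,1)$. For any $\tilde\alpha_E>\alpha_E$, set
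\[
\tilde G(y)=\Phi(y)\,\frac{\Phi(y+\alpha_E)}{\Phi(y+\tilde\alpha_E)} .
\]
Since $\Phi$ is log-concave, the ratio is increasing, and it tends to one as $y\to\infty$. So $\tilde G$ is a continuous, strictly increasing CDF. Both \eqref{eq:entry} and \eqref{eq:cont} are unchanged for every household. For $\alpha_E=0$ we have $\tilde G<\Phi$ and $(1-\tilde G(y))/(1-\Phi(y))\to2$ as $y\to\infty$, so $\tilde G$ is not a translate of $\Phi$.

(c) All arguments of $G$ and $H$ lie in one compact interval. For $\lambda>1$ close to one, the restrictions of $G/\lambda$ and $\lambda H$ to that interval extend to continuous, strictly increasing CDFs. Use these with $\tilde\kappa_z=\kappa_z/\lambda$. Both transition probabilities are unchanged, while every attention probability is divided by $\lambda$.

(d) Let $f(y)=(1-\cos y)/(\pi y^2)$. This density has support $\R$ and characteristic function $\varphi(t)=\max\{1-|t|,0\}$. Take a benchmark structure with $\gamma\ne\beta$ in which $G$, $H$ and $Q^a=Q^c=Q^*$ all have density $f$.

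Takeup can be generated as a function of the covariates and of the $2T$ variables $\epsilon_t-Q^*$ and $\xi_t-Q^*$, where all shocks $\epsilon_t,\xi_t$ are independent with density $f$. The joint characteristic function of these variables is
\[
E\bigl[e^{-i(s_1+\dots+s_{2T})Q^*}\bigr]\prod_{l=1}^{2T}\varphi(s_l).
\]
It involves the characteristic function of $Q^*$ only on $[-2T,2T]$. The function $f(y)[1+\cos((2T+1)y)]$ is a different density with support $\R$. Its characteristic function is $\varphi(t)+\frac12\varphi(t-2T-1)+\frac12\varphi(t+2T+1)$, which equals $\varphi$ on that interval. Giving $Q^*$ this density yields an equivalent structure.

(e) Take $L=0$, $\gamma\neq\beta$, $Q=0$, $Z_t\equiv0$, $\alpha_E=-1$ and $H=\Phi$. Let each $X_t$ range over a ball on which $|x\gamma|,|x\beta|\le1/4$, and let $G(u)=e^u/2$ for $|u|\le1/4$. For small $s>0$, put $\tilde\gamma=(1-s)\gamma+s\beta$. For $|u|,|v|\le1/4$, define
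\[
\tilde G(u)=\tfrac12e^{u/(1-s)},\qquad\tilde H(v)=\Phi(v),\qquad\tilde H(v-1)=e^{-sv/(1-s)}\Phi(v-1).
\]
For $s$ small enough, these extend to continuous, strictly increasing CDFs with median zero. Continuation probabilities are unchanged, and $\tilde G(x\tilde\gamma)\tilde H(x\beta-1)=G(x\gamma)H(x\beta-1)$. The two structures are equivalent although $\tilde\gamma\ne\gamma$.
\end{proof}

\end{document}
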